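# Minimax Estimation of One Coefficient in Varying-Coefficient Models with Continuous Covariates of Unknown Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax exponent for estimating one $\alpha$-smooth coefficient of a varying-coefficient model at a point. The index has dimension $d$. The other $q\ge2$ coefficients, one of which is the intercept, have Hölder order $s\le1$. The $q-1$ non-constant nuisance covariates are continuous. The design density is bounded above and below on a cube and is otherwise arbitrary. The exponent is
$$\min\Big\{\frac1{2+d/\alpha},\ \frac{1+\kappa s/d}{2+d/\alpha+\kappa}\Big\}.$$
For a random index and $s>0$, $\kappa=\min_{1\le m\le q}(md/s+q/m-1)$, which grows like $\sqrt q$. For a regular grid with $k\ge2$ independent observations per site, $\kappa=(q/(k-1)-1)_+$, and $s=0$ is allowed. The upper bound has no logarithmic factor, and the lower bound matches it up to $n^{o(1)}$. In an explicit range of parameters the rate is polynomially faster than the minimax rate conditional on the design, although the design density is neither known nor smooth. The gain comes from the smoothing property of the Radon transform.

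**Keywords:** Varying-coefficient models, minimax rate, rough design, Radon transform, wavelet, conditional inference.

**AMS Subject Classification:** Primary 62G08; secondary 62C20, 44A12.

## §1. Introduction

The varying-coefficient model of Hastie and Tibshirani (1993) lets the coefficients of a linear regression change with an index. Often one coefficient is of interest, and the others serve as adjustments and may be far less regular. We therefore write the model as
$$y_i=u_i\beta(t_i)+g(t_i,z_i)+\epsilon_i,\qquad g(t,z)=\gamma_0(t)+\sum_{j=1}^{r}z^{(j)}\gamma_j(t),\tag{1.1}$$
where $t_i\in[0,1]^d$, $u_i\in[0,1]$, $z_i\in[0,1]^r$ and $r\ge1$. The target is $\beta(t_*)$ at a given point $t_*$. There are $q=r+1$ nuisance coefficients.

Lu and Li (2009) introduced wavelet weights into this model in order to weaken the smoothness asked of the coefficients. They used a fixed index, i.i.d. covariates and one resolution for all coefficients, and they pointed to an extension in which the covariates depend on the index. Their second example pairs a smooth coefficient with a discontinuous one, under correlated continuous covariates. This suggests a basic question. How much does the roughness of the other coefficients cost, when the covariates may depend on the index in an arbitrary way?

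Fan and Zhang (1999) showed that it costs nothing when the design and the other coefficients are sufficiently smooth. Klopp and Pensky (2015) allowed unequal smoothness but studied the total risk of all coefficients. Sharp results for a rough nuisance are known for treatment effects, where $u$ is binary and there is no $z$. With no smoothness of the design and $s\le\alpha\le1$, Gao and Han (2020) found the exponent $\min\{1/(2+d/\alpha),\,2/(2+d/\alpha+d/s)\}$ for $L^1$ loss by matching close pairs. Kennedy et al. (2024) and Hou and Li (2026) treated Hölder propensity scores, and Aronow and Lopatto (2026) treated variance estimation under a rough design. In panel data with random coefficients, Chamberlain (1992) eliminated $q$ coefficients using more than $q$ observations per unit. Graham and Powell (2012) used nearly singular designs to handle exactly $q$ observations, under smoothness conditions.

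In this paper we find the minimax exponent for every $q\ge2$, when the nuisance coefficients have Hölder order $s\le1$ and the design density is only bounded above and below.

One might expect that with such a density nothing can be gained over conditioning on the design and guarding against the worst bias, as in Donoho (1994) and Armstrong and Kolesár (2018). The familiar gains from averaging over the design (Brown, 1990; Robins and Ritov, 1997) use information about its law. The expectation turns out to be false. If $z_0,\dots,z_m$ are independent with bounded densities, then the difference between $z_0$ and a smoothly randomized convex combination of $z_1,\dots,z_m$ has a density with smoothness of order $m-1$. A high-order kernel can exploit this. We prove that the resulting estimator has the optimal exponent.

The smoothing estimate rests on the classical $L^2$ theory of the Radon transform (Natterer, 1986). Our lower bound correlates the design with the nuisance, an idea used by Robins et al. (2009) and in the work on treatment effects and variances cited above. It also uses the tensor norm of Varopoulos (1967) and a reproducing formula on matrices of the kind studied by Ólafsson et al. (2006).

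Section 2 constructs the estimator, and Section 3 states the results. Section 4 contains the proofs, and Section 5 evaluates the exponents in two examples.

## §2. Estimation of One Coefficient Function

Write $\xi_i=(t_i,u_i,z_i)$. We consider two designs.

- **Design R.** The pairs $(\xi_i,y_i)$, $i\le n$, are i.i.d.
- **Design F.** Here $n=kN^d$ with $k\ge2$ fixed. The cube $[0,1]^d$ is cut into $N^d$ equal cubes, and $k$ observations are taken at the centre, or site, of each. All observations are independent.

Let $\mu$ be a fixed non-degenerate probability measure on $[0,1]$, used as the reference measure for $u$. Thus $u$ may be binary or continuous. Fix $u^-<u^+$ such that $[0,u^-]$ and $[u^+,1]$ have positive $\mu$-measure. Fix closed balls $Z_1,\dots,Z_q\subset[1/4,3/4]^r$ such that any choice of one point from each is affinely independent.

The tuning parameters are $h,\delta,\theta>0$ and an integer $1\le m\le q$, with $m\le k-1$ under Design F.

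For $m\ge2$, let $\psi$ be a smooth probability density with compact support in the simplex $\{a\in(0,1)^m:\sum a_i=1\}$. Let $\phi$ be a real even Schwartz function on $\mathbb R^r$ whose Fourier transform has compact support and equals 1 near the origin. A tensor product of smooth Meyer scaling functions will do. For $m=1$, set $a_1=1$, omit integration against $\psi$, and let $\phi$ be the standard normal density. Put $\phi_\theta(v)=\theta^{-r}\phi(v/\theta)$.

**Blocks.** Take a cube in $[0,1]^d$ of side $h$ that contains $t_*$. We place in it $J\asymp nh^d$ disjoint equal cubes $Q$, called blocks, and label $m+1+q$ observations of a block by $0,\dots,m+q$.

Under Design R, use only the first $n'$ observations, where $n'$ is an independent Poisson variable with mean $n/2$. If $n'>n$, the estimate is zero. Divide the cube into $\lceil hn^{1/d}\rceil^d$ blocks. A block is *available* if it contains exactly $m+1+q$ observations and, when these are labelled in sample order, $|t_i-t_0|\le\delta$ for $1\le i\le m$.

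Under Design F, tile the cube, apart from a boundary strip, by blocks containing $(q+1)^d$ sites. Take observations $0,\dots,m$ from one site and the remaining ones from $q$ other sites. Every block is available.

Let $E_Q$ be the event that $Q$ is available and
$$u_0\ge u^+,\qquad u_i\le u^-\ \text{ and }\ z_i\in Z_i\quad(1\le i\le m),\qquad z_{m+j}\in Z_j\quad(1\le j\le q).$$

**Contrasts.** Put $v_a=z_0-\sum_{i=1}^ma_iz_i$. Let $\nabla y$ be the gradient of the affine function that interpolates the points $(z_{m+j},y_{m+j})$, $1\le j\le q$. Define
$$D_Qy=1_{E_Q}\int\psi(a)\,\phi_\theta(v_a)\Big\{y_0-\sum_{i=1}^ma_iy_i-v_a^\top\nabla y\Big\}\,da.\tag{2.1}$$
The linear functional $D_Q$ applies in the same way to any variable attached to the observations. It annihilates every affine function of $z$.

**Local fit.** Let $U(t)$ be the vector of monomials in $(t-t_*)/h$ of degree less than $\alpha$, starting with 1. Let $t_Q$ be the centre of $Q$. The estimator $\widehat\beta$ is the first entry of
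$$\Big\{\sum_QU(t_Q)\,D_Q(uU^\top)\Big\}^{-1}\sum_QU(t_Q)\,D_Qy,\tag{2.2}$$
truncated to $[-L,L]$, with $L$ as in A3 below. It is zero if the matrix is singular. Averaging over $n'$ removes the randomization without increasing the risk.

## §3. Asymptotic Properties and Optimality

We use the following assumptions, in which $\sigma,L,\alpha>0$ and $B>1$ are fixed.

**A1.** $\mathsf E(\epsilon_i\mid\xi_i)=0$ and $\mathsf E(\epsilon_i^2\mid\xi_i)\le\sigma^2$.

**A2.** Under Design R, $\xi_i$ has a density with values in $[1/B,B]$ with respect to $dt\,\mu(du)\,dz$. Under Design F, $(u_i,z_i)$ has a density with values in $[1/B,B]$ with respect to $\mu(du)\,dz$, and this density may depend on the site.

**A3.** $\beta$ belongs to the Hölder ball of order $\alpha$ and radius $L$. In particular $|\beta|\le L$.

**A4.** $\|g\|_s\le L$, where $\|g\|_s$ is the supremum of $|\gamma_j(t)|$ and $|\gamma_j(t)-\gamma_j(t')|/|t-t'|^s$ over $j$ and $t\ne t'$. Here $0<s\le1$ under Design R, and $0\le s\le1$ under Design F.

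For $s=0$, A4 asks only for boundedness. Let
$$\mathcal R_n=\inf_{\widetilde\beta}\ \sup\ \mathsf E|\widetilde\beta-\beta(t_*)|,$$
where the supremum is over all laws satisfying A1–A4. Define
$$\kappa=\begin{cases}\displaystyle\min_{1\le m\le q}\Big(\frac{md}s+\frac{q-m}m\Big)&\text{under Design R},\\[3mm] \dfrac{q-m}m\ \text{ with }\ m=\min(k-1,q)&\text{under Design F},\end{cases}\tag{3.1}$$
$$\rho_0=\frac1{2+d/\alpha},\qquad \rho=\min\Big\{\rho_0,\ \frac{1+\kappa s/d}{2+d/\alpha+\kappa}\Big\}.\tag{3.2}$$
The exponent $\rho_0$ is the usual one when $g$ is known. Take an $m$ that attains (3.1), and set
$$\Delta=n^{-\rho},\quad\lambda=\min(1,\Delta n^{s/d}),\quad h=\Delta^{1/\alpha},\quad\theta=\theta_0\lambda^{1/m},\quad\delta=n^{-1/d}\lambda^{1/s}.\tag{3.3}$$
Here $\theta_0$ is a small constant, and $\delta$ is needed only under Design R.

**Theorem 3.1** Under either design, the estimator (2.2) with tuning (3.3) satisfies
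$$\mathsf E\{\widehat\beta-\beta(t_*)\}^2\le Cn^{-2\rho}$$
uniformly over A1–A4.

**Theorem 3.2** Under either design, for every $\eta>0$ and all large $n$,
$$\mathcal R_n\ge n^{-\rho-\eta}.$$
This holds even if the errors are known to be $\mathrm N(0,\sigma^2)$ and independent of the design. Hence $\mathcal R_n=n^{-\rho+o(1)}$.

**Remark 1** The oracle rate $n^{-\rho_0}$ is attainable exactly when $s/d\ge\rho_0$, or under Design F with $k>q$. For $d\le2$, the value $s=1$ already gives the oracle rate. The restriction $s\le1$ therefore loses nothing for a scalar or planar index.

**Remark 2** Under Design R, the best $m$ satisfies $m(m-1)\le qs/d\le m(m+1)$. Thus it changes infinitely often as $q$ increases, and $\kappa=2\sqrt{qd/s}+O(1)$. Putting $q=1$ in the formulas gives the exponent of Gao and Han (2020).

We next compare with inference given the design. Let
$$\overline{\mathcal R}_n=\inf_{\widetilde\beta}\ \sup\ \mathsf E\big(|\widetilde\beta-\beta(t_*)|\ \big|\ \xi_1,\dots,\xi_n\big),$$
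where the supremum is over A1, A3 and A4 for the realized design. Define $\bar\rho$ by (3.2), with $\kappa$ replaced by
$$\bar\kappa=d/s+q-1\ \ \text{ under Design R},\qquad\bar\kappa=(q-k+1)_+\ \ \text{ under Design F}.$$

**Theorem 3.3** For design laws satisfying A2, $\log\overline{\mathcal R}_n/\log n\to-\bar\rho$ in probability. We have $\rho>\bar\rho$ exactly when $s/d<\rho_0$ and, in addition, $q>2d/s$ under Design R, or $3\le k\le q$ under Design F.

**Remark 3** Theorem 3.1 and Chebyshev's inequality give confidence intervals of length $O(n^{-\rho})$ that are valid uniformly over A1–A4. The proof of Theorem 3.3 shows that intervals with conditional coverage at a fixed level above $1/2$ have worst-case length at least $n^{-\bar\rho-\eta}$, for most designs. In the stated range, conditioning therefore costs a power of $n$.

## §4. Proofs of the Main Results

Constants $c,C$ do not depend on $n$, and $n$ is large. We first prove two lemmas for the upper bound and then four for the lower bounds.

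**Lemma 4.1** Let $m\ge2$, and let $\psi$ be any smooth function with compact support in the simplex. Let $\widehat\Phi\in C_c^\infty(\mathbb R^r\setminus\{0\})$ and $\Phi_\theta=\theta^{-r}\Phi(\cdot/\theta)$. If $f_0,\dots,f_m$ are supported in $[-2,2]^r$ and bounded by 1, then
$$\Big|\iint\psi(a)\,\Phi_\theta(v_a)\prod_{i=0}^mf_i(z_i)\,dz\,da\Big|\le C\theta^{m-1}.$$

**Proof** Apply Fourier inversion to $\Phi$, writing the frequency as $\tau\omega$ with $\tau>0$ and $|\omega|=1$. Substitute $\zeta=\tau a\in(0,\infty)^m$, so that $\tau=\sum\zeta_i$ and $d\zeta=\tau^{m-1}d\tau\,da$. This gives
$$\int\psi(a)\Phi_\theta(v_a)\,da=c\,\theta^{-r}\int G_\omega\Big(\frac{\omega^\top(z_0-z_1)}\theta,\dots,\frac{\omega^\top(z_0-z_m)}\theta\Big)d\omega,$$
where
$$G_\omega(x)=\int\Psi_\omega(\zeta)e^{\mathrm i\zeta^\top x}d\zeta,\qquad\Psi_\omega(\zeta)=\tau^{r-m}\widehat\Phi(\tau\omega)\psi(\zeta/\tau).$$
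The functions $\Psi_\omega$ are uniformly smooth and are supported in one compact subset of $(0,\infty)^m$. Hence $\|G_\omega\|_1\le C$.

Let $F_i(x)$ be the integral of $f_i$ over the hyperplane $\omega^\top z=x$. Then $|F_i|\le C$ and $\widehat F_i(\tau)=\widehat f_i(\tau\omega)$. The expression in the lemma equals $c\theta^{-r}\int I_\omega\,d\omega$, where
$$\begin{aligned}I_\omega&=\theta^m\iint G_\omega(x)F_0(x_0)\prod_{i=1}^mF_i(x_0-\theta x_i)\,dx_0\,dx\\&=\int\Psi_\omega(\zeta)\widehat F_0(-\tau/\theta)\prod_{i=1}^m\widehat F_i(\zeta_i/\theta)\,d\zeta.\end{aligned}$$
By the second form, we may replace $F_0$ and $F_1$ by their parts $F_0^\sharp$ and $F_1^\sharp$ with frequencies of modulus at least $c/\theta$. The first form then gives
$$|I_\omega|\le C\theta^m\|F_0^\sharp\|_2\|F_1^\sharp\|_2.$$
By Plancherel's theorem,
$$\int\|F_i^\sharp\|_2^2\,d\omega\le C\theta^{r-1}\iint|\widehat f_i(\tau\omega)|^2|\tau|^{r-1}d\tau\,d\omega\le C\theta^{r-1}.$$
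The Cauchy–Schwarz inequality gives the bound $C\theta^{-r}\theta^m\theta^{r-1}$. □

Under Design R, let $\delta\le n^{-1/d}$ and $\pi=(n\delta^d)^m$. Under Design F, let $\pi=1$ and read $\delta^s$ as 0.

**Lemma 4.2** Suppose that A2 and A4 hold and $\theta\le\theta_0$. The absolute weights in $D_Q$ sum to at most a variable $S_Q$ that depends only on the design points in use, and

(a) $\mathsf ES_Q\le C\pi$ and $\mathsf ES_Q^2\le C\pi\theta^{m-q}$;

(b) $\mathsf ED_Qu\ge c\pi$;

(c) $|D_Qg|\le CS_Q(\delta^s+n^{-s/d}\theta)$;

(d) $|\mathsf ED_Qg|\le C\pi(\delta^s+n^{-s/d}\theta^m)$.

**Proof** A block is available with probability of order $\pi$. Condition on availability and on the indices $t_i$. The pairs $(u_i,z_i)$ are then independent, with densities in $[B^{-2},B^2]$. On $E_Q$ we have $|\nabla y|\le C\max|y_i|$, so we may take
$$S_Q=C1_{E_Q}\int\psi(a)(1+|v_a|/\theta)|\phi_\theta(v_a)|\,da.$$
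Integration over $z_0$ bounds its conditional mean by $C$. On $E_Q$ the map $a\mapsto v_a$ is uniformly bi-Lipschitz, so $S_Q\le C\theta^{m-1-r}=C\theta^{m-q}$. This proves (a).

For (c) and (d), subtract the affine function $g(t_0,\cdot)$ from $g$. What remains is $O(\delta^s)$ at observations $0,\dots,m$ and $O(n^{-s/d})$ at the others. This proves (c).

Let $E'$ be the part of $E_Q$ that restricts $(u_i,z_i)$ for $0\le i\le m$. The gradient of the remainder is conditionally independent of these pairs. Thus (d) follows from the conditional bound
$$\Big|\mathsf E\,1_{E'}\int\psi(a)\phi_\theta(v_a)v_a\,da\Big|\le C\theta^m.$$
For $m=1$ this is immediate. For $m\ge2$, apply Lemma 4.1 to $\Phi(v)=v^{(j)}\phi(v)$. This is allowed because $E'$ is a product event and $\widehat\Phi$ vanishes near zero.

For (b), the gradient term contributes $O(\theta)$ to the conditional mean. The rest equals $(\phi_\theta*\varrho)(0)$, where $\varrho$ is the density of the positive measure
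$$A\mapsto\mathsf E\,1_{E'}\int\psi(a)\Big(u_0-\sum_{i=1}^m a_iu_i\Big)1\{v_a\in A\}\,da.$$
By the choice of $u^\pm$ and the balls $Z_i$, we have $\varrho\ge c$ almost everywhere on $\{|v|\le1/4\}$. For $m=1$ this suffices, since $\phi\ge0$.

For $m\ge2$, apply Lemma 4.1 with $\Phi=\phi-\phi_{1/2}$, with the weights $\psi$ and $a_i\psi$, and with $f_0$ translated. We obtain
$$|\phi_\theta*\varrho-\phi_{\theta/2}*\varrho|\le C\theta^{m-1}\quad\text{on }\{|v|\le1/4\}.$$
Therefore $\phi_{2^{-j}\theta}*\varrho$ converges uniformly on that ball to a continuous version of $\varrho$. It follows that $(\phi_\theta*\varrho)(0)\ge c-C\theta^{m-1}$. A small $\theta_0$ gives (b). □

For the lower bound we need to know how well a function of several observations splits into products. Let $\|F\|_\otimes$ be the infimum of the total masses of positive measures $\nu$ for which
$$F(\xi_0,\dots,\xi_j)=\int\prod_{i=0}^jf_i(\xi_i;\omega)\,\nu(d\omega),\qquad f_i\text{ real and measurable},\quad|f_i|\le1.\tag{4.1}$$
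This norm is subadditive and submultiplicative. Fourier inversion, followed by expansion into sines and cosines, gives
$$\Big\|\Psi\Big(\sum_{i=0}^jA_i(\xi_i)\Big)\Big\|_\otimes\le C\|\widehat\Psi\|_1\tag{4.2}$$
for real $\Psi\in C_c^\infty$ and measurable vector-valued maps $A_i$, however large these maps are.

For $1\le m\le r$, let $V$ be the $m\times r$ matrix with rows $(z_j-z_0)^\top$. Let $b_j(V)$ be the distance of row $j$ from the span of the preceding rows, and let $V^+=V^\top(VV^\top)^{-1}$. Fix a smooth $\chi\ge0$, supported in $[\sqrt r/2,2\sqrt r]$, such that $\sum_{e\ge0}\chi(2^ex)=1$ for $0<x\le\sqrt r$. For a vector $\mathbf e=(e_1,\dots,e_m)$ of nonnegative integers, put
$$\chi_{\mathbf e}(V)=\prod_{j=1}^m\chi(2^{e_j}b_j(V)).$$
Products with $\chi_{\mathbf e}(V)$ are zero when $V$ has deficient rank.

**Lemma 4.3** The function $\chi_{\mathbf e}(V)$ and every entry of $\chi_{\mathbf e}(V)V^+$ have norm $\|\cdot\|_\otimes$ at most $C2^{\sum_jje_j}$.

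**Proof** Let $\mathbb T$ be the group of lower triangular $m\times m$ matrices with positive diagonal. Its left Haar measure is
$$dA=\prod_jA_{jj}^{-j}\prod_{i\le j}dA_{ji}.$$
A matrix $V$ of full row rank factors uniquely and smoothly as $T_VO$, where $T_V\in\mathbb T$ and $O$ has orthonormal rows. The diagonal entries of $T_V$ are the $b_j(V)$.

Choose $\Psi_0\in C_c^\infty(\mathbb T)$ with $\int\Psi_0(A^{-1})\,dA=1$, and put $\Psi(W)=\Psi_0(T_W)$. This function is smooth and has compact support among the matrices of full rank. Left invariance gives the reproducing formula
$$\int_{\mathbb T}\Psi(A^{-1}V)\,dA=1.$$
With $W=A^{-1}V$, we have $b_j(V)=A_{jj}b_j(W)$ and $V^+=W^+A^{-1}$. Hence
$$\chi_{\mathbf e}(V)V^+=\int_{\mathbb T}\Big\{\Psi(W)\prod_j\chi\big(2^{e_j}A_{jj}b_j(W)\big)\,W^+\Big\}A^{-1}\,dA.$$
Since $A=T_VT_W^{-1}$, the integral may be restricted to matrices with entries bounded by $C$ and $A_{jj}\asymp2^{-e_j}$. This set does not depend on $V$, and its Haar measure is at most $C2^{\sum(j-1)e_j}$. On it, $\|A^{-1}\|\le C/\det A\le C2^{\sum e_j}$.

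The expressions in braces are uniformly smooth functions of $W$ with a common compact support, and $W$ is linear in $z_0,\dots,z_m$. By (4.2) their norms are bounded. This proves the claim for $\chi_{\mathbf e}V^+$. Omitting $W^+A^{-1}$ proves it for $\chi_{\mathbf e}$. □

For the next two lemmas, assume $s/d<\rho_0$ and $\kappa>0$. Then $\lambda\to0$, and $k\le q$ under Design F. Fix $\eta>0$ and put
$$\Delta_0=n^{-\eta}\Delta,\qquad\Delta_1=n^{-4\eta}\Delta,\qquad\beta^*(t)=\Delta_1\varphi((t-t_*)/h),$$
where $\varphi\in C_c^\infty$ and $\varphi(0)=1$. Both $\beta^*$ and $-\beta^*$ satisfy A3.

From now on $Q$ denotes a *cell* of side $R$.

- Under Design R, the cells are the dyadic cubes with $R\asymp n^{-1/d-\eta}$. For a dyadic cube $I$, let $I^*$ be the union of $I$ and the adjacent cubes of the same size.
- Under Design F, the cells are the grid cubes, $R=1/N$ and $Q^*=Q$.

Call a design *sparse* if no $Q^*$ contains more than $K$ observations. Under Design F take $K=k$. Under Design R take a constant $K$ such that $R^{-d}(nR^d)^{K+1}\to0$. The design is then sparse with probability $1-o(1)$, uniformly over A2.

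We also use kernels $H(\xi_0,\dots,\xi_j;\cdot)$ whose values are nuisance functions. Their norm is defined by (4.1) with one more factor $g(\cdot;\omega)$. This factor has the form in (1.1), satisfies $\|g\|_s\le1$, and vanishes for $t\notin Q^*$.

**Lemma 4.4** For each cell $Q$ and each possible number $j+1\le K$ of observations in $Q^*$, there is a kernel $H_{Q,j}$ that vanishes unless $t_0\in Q$ and has the following properties.

(a) $\|H_{Q,j}\|_\otimes\le(\log n)^C/\Delta_0$.

(b) Suppose that $\xi_0,\dots,\xi_j$ lists all observations in $Q^*$ and $t_0\in Q$. Almost surely, the function $H_{Q,j}(\xi_0,\dots,\xi_j;\cdot)$ equals $1-\vartheta$ at $\xi_0$, where $0\le\vartheta\le1$, and vanishes at every other observation.

(c) Given one observation, the probability that $\vartheta\ne0$ for some list beginning with it is at most $(\log n)^C\lambda^\kappa$, uniformly over A2.

**Proof** Put $G=\log_2(R^s/\Delta_0)$. Since $s\le1$, we have $2^{-G}\le C\lambda$. Also $G\to\infty$ and $G=O(\log n)$.

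*Construction under Design R.* For $0\le l\le\lfloor G/s\rfloor$, let $I_l$ be the dyadic cube of side $R2^{-l}$ containing $t_0$. The sets $I_l^*$ decrease with $l$. The *depth* of another observation in $Q^*$ is the largest such $l$ for which it lies in $I_l^*$. Relabel the other observations so that their depths satisfy $l_1\ge l_2\ge\cdots$, breaking ties by position in the list. Let $N_l$ be the number of them in $I_l^*$.

Put $F_m=\sum_{i\le m}ie_i$. Call level $l$ *admissible* for $\mathbf e$ if
$$N_l\le r\quad\text{and}\quad sl+F_{N_l}\le G.$$
Given the depths, whether $l$ is the largest admissible level depends only on $e_1,\dots,e_{N_l}$. Let $\mathcal E_l$ be the set of vectors of length $N_l$ for which it is.

Let $0\le\omega_I\le1$ equal 1 on $I$, vanish outside $I^*$, and have Lipschitz constant at most $C/\mathrm{side}(I)$. Let $V_l$ be the matrix $V$ formed from $z_0,\dots,z_{N_l}$. Define
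$$H_{Q,j}(\xi_0,\dots,\xi_j;t,z)=\sum_l\sum_{\mathbf e\in\mathcal E_l}\chi_{\mathbf e}(V_l)\,\omega_{I_l}(t)\,\big\{1-(z-z_0)^\top V_l^+\mathbf 1\big\}.\tag{4.3}$$
If $N_l=0$, both $\chi_{\mathbf e}$ and the expression in braces are 1.

The expression in braces is 1 at $z_0$ and 0 at $z_1,\dots,z_{N_l}$. At the remaining observations $\omega_{I_l}$ vanishes. Thus (b) holds, and $\vartheta$ is the sum of $\chi_{\mathbf e}$ over the vectors of length $\min(j,r)$ that have no admissible level.

*Proof of (a).* Attach independent random signs $\zeta_I$ to the dyadic cubes $I\subset Q$ of side $R2^{-l}$. Then
$$1_Q(t_0)\,\omega_{I_l}(t)=\mathsf E\Big\{\sum_I\zeta_I1_I(t_0)\Big\}\Big\{\sum_I\zeta_I\omega_I(t)\Big\}.$$
The second factor has Hölder norm at most $C(R2^{-l})^{-s}$, and the same holds after multiplication by a coordinate of $z$.

The same identity with $1_{I^*}(t_i)$ in place of $\omega_I(t)$ shows that the indicator of any prescribed vector of depths has norm at most $C$. Given that vector, the relabelling and the sets $\mathcal E_l$ are fixed. By Lemma 4.3 and admissibility, each term of (4.3) has norm at most
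$$CR^{-s}2^{sl+F_{N_l}}\le C/\Delta_0.$$
There are at most $(\log n)^C$ choices of the depths, the level and $\mathbf e$. This proves (a).

*Proof of (c).* Suppose that $\chi_{\mathbf e}\ne0$ and $\mathbf e$ has no admissible level. Set $l_i=e_i=0$ for $i>j$. We claim that
$$sl_{m+1}+F_m\ge G':=G-1\qquad(0\le m\le r).\tag{4.4}$$
For $m<j$, consider $l=l_{m+1}+1$. Either $sl>G$, or $l$ is an inadmissible level with $N_l\le m$. Both cases give (4.4). For $m\ge j$, use level 0.

Replace each $e_i$ by $\min(e_i,\lceil G\rceil)$. This preserves (4.4) and the inequalities $b_i\le C2^{-e_i}$. It leaves at most $(\log n)^C$ possibilities for $\min(j,q)$, $l_1,\dots,l_q$ and $e_1,\dots,e_r$.

The inequality $b_i\le C2^{-e_i}$ confines $z_i$ to a neighbourhood of an affine space of codimension $q-i$. Take a union bound over the first $\min(j,q)$ other observations. Since $nR^d\le1$, each possibility has probability at most $C2^{-P}$, where
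$$P=d\sum_{i=1}^ql_i+\sum_{i=1}^r(q-i)e_i.$$
Put $x_i=\min(F_i,G')-\min(F_{i-1},G')$ for $i\le r$, and $x_q=G'-\min(F_r,G')$. These numbers are nonnegative and sum to $G'$. We have $x_i\le ie_i$ for $i\le r$, and (4.4) gives $sl_i\ge x_i+\dots+x_q$. Hence
$$P\ge\sum_{i=1}^qx_i\Big(\frac{id}s+\frac{q-i}i\Big)\ge\kappa G'.\tag{4.5}$$
This proves (c).

*Design F.* Use (4.3) with the single level $l=0$ and $N_0=k-1\le r$. Let $\omega_Q$ equal 1 at the site, vanish outside $Q$, and have Lipschitz constant $C/R$. Parts (a) and (b) follow as above. If level 0 is inadmissible, then $F_{k-1}\ge G$, also after truncating the $e_i$. Therefore
$$\sum_{i<k}(q-i)e_i\ge\frac{q-k+1}{k-1}\,G=\kappa G,$$
which gives (c). □

Define a nuisance function that depends on the design by
$$g^*=-\sum_Q\frac1{j!}\sum u_0\beta^*(t_0)\,H_{Q,j}(\xi_0,\dots,\xi_j;\cdot).\tag{4.6}$$
The inner sum is over all orderings of the $j+1$ observations in $Q^*$, and empty sets $Q^*$ contribute nothing. Let $\mathbf m\in\mathbb R^n$ have entries $u_i\beta^*(t_i)+g^*(t_i,z_i)$. By Lemma 4.4(b), entry $i$ equals $u_i\beta^*(t_i)$ times an average of values of $\vartheta$.

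The definitions (3.2) and (3.3) give, in all cases,
$$nh^d\lambda^\kappa\Delta^2=1.\tag{4.7}$$
Thus Lemma 4.4(c) implies, uniformly over A2,
$$\mathsf E\big(|\mathbf m|^2\,1_{\mathrm{sparse}}\big)\le(\log n)^C\,nh^d\lambda^\kappa\Delta_1^2\to0.\tag{4.8}$$

Since $g^*$ depends on the sample, it cannot serve as a parameter in Theorem 3.2. The next lemma allows us to obtain it as a posterior mean instead.

**Lemma 4.5** Fix $0<\tau<1$ and an integer $D\ge2$. For large $n$ there are positive measures $\nu_Q$ on pairs of functions $(w,g)$, not depending on the sample, with the following properties.

(a) The mass of $\nu_Q$ is at most $n^{-\eta}$. Its pairs satisfy $|w-1|\le\tau$ and $\|g\|_s\le n^{-\eta}$, and $(w,g)=(1,0)$ for $t\notin Q^*$.

(b) Put $\nu=\sum_Q\nu_Q$, $d\nu^\xi=\prod_{i=1}^nw(\xi_i)\,d\nu$ and $\mathbf g=(g(t_i,z_i))_{i\le n}$. For sparse designs,
$$\int g\,d\nu^\xi=g^*,\qquad\int\mathbf g^{\otimes l}\,d\nu^\xi=0\quad(l=3,5,\dots,2D-1).$$

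**Proof** By Lemma 4.4(a), the kernel $-u_0\beta^*(t_0)H_{Q,j}/j!$ is a mixture of products $f_0(\xi_0)\cdots f_j(\xi_j)\,g$, of total mass at most $n^{-3\eta}(\log n)^C$. For one such product and $a\in\mathbb R^{j+2}$, put
$$w_a=1+1_{Q^*}\Big(a_{j+1}+\sum_{l=0}^ja_lf_l\Big),\qquad P(a)=\prod_{i=1}^nw_a(\xi_i).$$
On sparse designs, $P$ is a polynomial of degree at most $K$. Set $a_{j+1}=-1$ and extract the coefficient of $a_0\cdots a_j$. The result is zero unless $Q^*$ contains exactly $j+1$ observations. In that case it is the sum of $f_0(\xi_0)\cdots f_j(\xi_j)$ over their orderings.

This extraction is a fixed linear functional on polynomials of degree at most $K$. Evaluations at the points of any open set span all such functionals. The result therefore equals a finite sum $\sum_bc_bP(a^{(b)})$, with fixed coefficients $c_b$ and fixed points satisfying $\|a^{(b)}\|_1\le\tau$.

Give mass $|c_b|$ to the pair $(w_{a^{(b)}},\mathrm{sgn}(c_b)g)$, integrate over the mixture, and sum over $j$. This gives the first identity in (b).

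Finally, choose distinct $x_1,\dots,x_D\in(0,1]$. Solve the Vandermonde system
$$\sum_bp_bx_b=1,\qquad\sum_bp_bx_b^l=0\quad(l=3,5,\dots,2D-1).$$
Replace each pair $(w,g)$ by the pairs $(w,n^{-\eta}\mathrm{sgn}(p_b)x_bg)$, multiplying its mass by $n^\eta|p_b|$. This preserves the first moment and cancels the listed odd moments. The mass of $\nu_Q$ is now at most $n^{-2\eta}(\log n)^C\le n^{-\eta}$. □

**Lemma 4.6** Let $X$ be a centred compound Poisson vector in $\mathbb R^n$. Suppose that its jump measure $\Lambda$ is finite, has bounded support, and has zero moment tensors of orders $3,5,\dots,2D-1$. Let $Y\sim\mathrm N(0,\sigma^2I_n)$ be independent of $X$. Then
$$\mathrm{TV}(X+Y,\,-X+Y)\le C\int|x|^{2D+1}\Lambda(dx),$$
where $C$ depends only on $D$ and $\sigma$.

**Proof** For a Borel set $A$, put $\Phi(x)=\mathsf P(x+Y\in A)$. Its derivatives of each order along a unit direction are bounded independently of $A$ and $n$.

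Let $\check\Lambda$ be the reflection of $\Lambda$. Let $X_v$ be centred compound Poisson with jump measure $(1-v)\Lambda+v\check\Lambda$. Then $X_0$ and $X_1$ have the laws of $X$ and $-X$. Differentiating the Poisson series gives
$$\frac d{dv}\mathsf E\Phi(X_v)=\mathsf E\int\big\{\Phi(X_v-x)-\Phi(X_v+x)+2x^\top\nabla\Phi(X_v)\big\}\Lambda(dx).$$
In the Taylor expansion to order $2D$, the linear and even terms cancel, and the other odd terms integrate to zero. The remainder is at most $C|x|^{2D+1}$. Integration over $v\in[0,1]$ completes the proof. □

**Proof of Theorem 3.1** The event $n'>n$ has exponentially small probability and the estimator is bounded. We may therefore work with an untruncated Poisson sample under Design R. Under both designs the blocks are then independent. By (3.3) and (4.7),
$$\delta^s+n^{-s/d}\theta^m\le C\Delta,\qquad J\pi\theta^{q-m}\asymp nh^d\lambda^\kappa=\Delta^{-2}.\tag{4.9}$$

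Let $b^\top U(t)$ be the Taylor polynomial of $\beta$ at $t_*$. Its error on the blocks is $O(h^\alpha)=O(\Delta)$. Put
$$\widehat M=\frac1{J\pi}\sum_QU(t_Q)D_Q(uU^\top),\qquad\widehat T=\frac1{J\pi}\sum_QU(t_Q)D_Q(y-uU^\top b).$$
The vector (2.2) equals $b+\widehat M^{-1}\widehat T$.

By A1, Lemma 4.2(a), (d) and (4.9), we have $|\mathsf E\widehat T|\le C\Delta$. Every entry of $\widehat T$ and $\widehat M$ has variance at most $C/(J\pi\theta^{q-m})\le C\Delta^2$.

The vector $U$ varies by $O(J^{-1/d})$ on a block, and $J\to\infty$. Hence
$$\mathsf E\widehat M=\frac1J\sum_QU(t_Q)U(t_Q)^\top\,\frac{\mathsf ED_Qu}\pi+o(1).$$
By Lemma 4.2(b), the first term dominates a positive multiple of a Riemann sum for the Gram matrix of the monomials on a unit cube. So the least singular value of $\mathsf E\widehat M$ is bounded below.

Chebyshev's inequality now gives $\|\widehat M^{-1}\|\le C$ outside an event of probability $O(\Delta^2)$. On that exceptional event the error is at most $2L$. Elsewhere it is at most $C|\widehat T|$. The mean squared error is therefore $O(\Delta^2)$. □

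**Proof of Theorem 3.2** Take independent $\mathrm N(0,\sigma^2)$ errors. Suppose first that $s/d\ge\rho_0$ or $\kappa=0$, so that $\rho=\rho_0$. With $g=0$ and design density 1, the hypotheses $\beta=\pm\beta^*$ have Kullback–Leibler divergence $O(nh^d\Delta_1^2)=o(1)$. This gives the result in that case.

In the remaining case, choose integers $M$ and $D\ge2$ such that
$$R^{-d}n^{-\eta M}\to0,\qquad R^{-d}n^{-\eta(2D+1)}\to0.$$
Choose $\tau$ so small that any product of at most $3^dM$ numbers in $[1-\tau,1+\tau]$ lies in $[B^{-1/2},B^{1/2}]$.

Let $\Pi$ be a Poisson process of pairs $(w,g)$ with the intensity $\nu$ of Lemma 4.5, and put
$$W=\prod_{(w,g)\in\Pi}w,\qquad\Gamma=\sum_{(w,g)\in\Pi}g.$$
Let $\mathcal A$ be the event that each $\nu_Q$ contributes at most $M$ pairs. Each index lies in at most $3^d$ sets $Q^*$. On $\mathcal A$ we therefore have $B^{-1/2}\le W\le B^{1/2}$ and $\|\Gamma\|_s\le Cn^{-\eta}$.

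Given $\Pi$, draw the design with density proportional to $W$, normalizing at each site under Design F. The joint density of the design is $\prod_iW(\xi_i)/Z(\Pi)$, where $Z(\Pi)$ is a normalizing constant. Take $\pm(u\beta^*+\Gamma)$ as the regression function. On $\mathcal A$, both signs give laws satisfying A1–A4.

As the prior for $\Pi$, use its Poisson law multiplied by $1_{\mathcal A}Z(\Pi)$ and normalized. Let $\mathsf P_+$ and $\mathsf P_-$ be the two mixture laws of the data. They have the same design marginal. This marginal is a mixture of laws satisfying A2. By (4.8), the design is therefore sparse and $|\mathbf m|=o(1)$ with probability tending to one.

In the posterior of $\Pi$ given the design, the factor $Z(\Pi)$ cancels. Also
$$\prod_iW(\xi_i)=\prod_{(w,g)\in\Pi}\ \prod_iw(\xi_i).$$
The posterior is thus the Poisson law with intensity $\nu^\xi$, conditioned on $\mathcal A$. For a sparse design, the part of $\nu^\xi$ belonging to one cell has mass at most $2^Kn^{-\eta}$. Removing the conditioning changes the posterior by at most $R^{-d}(2^Kn^{-\eta})^{M+1}=o(1)$ in total variation.

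After this removal, Lemma 4.5(b) shows that the response vector has the conditional law of
$$\pm(\mathbf m+X)+Y.$$
Here $X$ and $Y$ are as in Lemma 4.6, and $\Lambda$ is the image of $\nu^\xi$ under $(w,g)\mapsto\mathbf g$. Each $\mathbf g$ has at most $K$ nonzero entries, so $|\mathbf g|\le Cn^{-\eta}$. The two conditional laws are therefore at total variation distance at most
$$|\mathbf m|/\sigma+CR^{-d}n^{-\eta(2D+1)}.$$
Consequently $\mathrm{TV}(\mathsf P_+,\mathsf P_-)\to0$.

The target equals $\pm\Delta_1$ under $\mathsf P_\pm$. Hence
$$\mathcal R_n\ge\Delta_1\{1-\mathrm{TV}(\mathsf P_+,\mathsf P_-)\}=(1-o(1))\,n^{-\rho-4\eta}.$$
Since $\eta$ is arbitrary, the theorem follows. □

**Proof of Theorem 3.3** Define $\Delta,\lambda,h,\delta$ as before, with $\bar\rho$ in place of $\rho$. Then (4.7) holds with $\bar\kappa$.

For the upper bound, take $\theta=\theta_0\lambda$. Use $m=1$ under Design R and $m=\min(k-1,q)$ under Design F. Again $J\pi\theta^{q-m}\asymp\Delta^{-2}$. The event $\|\widehat M^{-1}\|\le C$ does not involve the responses and has probability $1-O(\Delta^2)$. On this event, Lemma 4.2(c) bounds the conditional mean absolute error by
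$$\frac C{J\pi}\Big\{\Delta\sum_QS_Q+\sigma\Big(\sum_QS_Q^2\Big)^{1/2}\Big\},$$
simultaneously for all permitted coefficients and error laws. Lemma 4.2(a) now gives $\overline{\mathcal R}_n=O_p(\Delta)$.

For the lower bound, suppose first that $\bar\rho=\rho_0$. The hypotheses $\beta=\pm\beta^*$, $g=0$ have conditional divergence $o_p(1)$, which suffices.

Otherwise repeat (4.3) and (4.6) with $F_m=\sum_{i\le m}e_i$. Since $\|V^+\|\le C/\prod_ib_i(V)$ and the weights $\chi_{\mathbf e}$ in (4.3) sum to at most one, every value of $H_{Q,j}$ has norm $\|\cdot\|_s$ at most $C/\Delta_0$. Hence $\|g^*\|_s\le Cn^{-3\eta}$ on sparse designs.

In the proof of Lemma 4.4(c) we now have $x_i\le e_i$. Because $d/s\ge1$, inequality (4.5) becomes
$$P\ge\sum_{i=1}^qx_i\Big(\frac{id}s+q-i\Big)\ge\bar\kappa G'.$$
Under Design F, the corresponding bound is $\sum_{i<k}(q-i)e_i\ge(q-k+1)G$. Thus (4.8) still holds.

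Given a sparse design, $\pm(\beta^*,g^*)$ are permitted parameters. Their Gaussian response laws are at total variation distance at most $|\mathbf m|/\sigma=o_p(1)$. Hence $\overline{\mathcal R}_n\ge n^{-\bar\rho-4\eta}/2$ with probability tending to one.

Finally, (3.2) is strictly decreasing in $\kappa$ if $s/d<\rho_0$, and is constant otherwise. Under Design R, the function $md/s+q/m-1$ is convex in $m$ and equals $\bar\kappa$ at $m=1$. So $\kappa<\bar\kappa$ exactly when $m=2$ improves on $m=1$, that is, when $q>2d/s$. Under Design F, $\kappa<\bar\kappa$ exactly when $3\le k\le q$. □

## §5. Numerical Examples

Table 1 evaluates the formulas of Section 3 for a scalar index and $\alpha=2$, so that $\rho_0=2/5$. The entries are exact.

**Example 1** Design F with $q=10$ nuisance coefficients that are only bounded, so $s=0$.

**Example 2** Design R with $s=1/4$.

Table 1. Minimax exponent $\rho$ and conditional exponent $\bar\rho$

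| Example | Case | $m$ | $\kappa$ | $\bar\kappa$ | $\rho$ | $\bar\rho$ |
|---|---|---|---|---|---|---|
| 1 | $k=2$ | 1 | 9 | 9 | 2/23 | 2/23 |
| 1 | $k=3$ | 2 | 4 | 8 | 2/13 | 2/21 |
| 1 | $k=6$ | 5 | 1 | 5 | 2/7 | 2/15 |
| 1 | $k=11$ | 10 | 0 | 0 | 2/5 | 2/5 |
| 2 | $q=2$ | 1 | 5 | 5 | 3/10 | 3/10 |
| 2 | $q=16$ | 2 | 15 | 19 | 19/70 | 23/86 |
| 2 | $q=100$ | 5 | 39 | 103 | 43/166 | 107/422 |

In Example 1 with $k=6$, each site has ten free nuisance parameters and only six observations. The exponent is nevertheless $2/7$, more than twice the conditional exponent. In Example 2 the gap is smaller. Both exponents decrease to $1/4$ as $q$ grows, but $\rho-1/4$ has order $q^{-1/2}$, while $\bar\rho-1/4$ has order $q^{-1}$.
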